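# A SHORT PROOF OF THE SC¹ PROPERTY OF THE REGULARIZED NIKAIDO-ISODA VALUE FUNCTION UNDER LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Von Heusinger and Kanzow proved that the regularized Nikaido-Isoda value function of a jointly convex generalized Nash game with $C^2$ data has a semismooth gradient near a solution, provided that the linear independence constraint qualification (LICQ) holds at the associated maximizer. We give an elementary proof of this theorem under the same assumptions on the data, with an arbitrary point in place of the solution. The proof applies one second difference operator to the optimality conditions. The complementarity term then has a sign, and a single inequality yields both directional differentiability and semismoothness. No implicit function theorem, smooth or nonsmooth, and no theory of piecewise smooth mappings is used.

**Key Words:** Generalized Nash equilibrium, regularized Nikaido-Isoda function, semismooth function, second difference, complementarity, superlinear convergence.

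## 1 Introduction

We consider a game with $N$ players. Player $\nu$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and incurs the loss $\theta_\nu(x)$. The choices are coupled through the set

$$X:=\{x\in\mathbb R^n\mid g_i(x)\le 0,\ i=1,\dots,m\}.$$

The *generalized Nash equilibrium problem* (GNEP) asks for a point of $X$ at which no player can lower their loss by a unilateral move within $X$. The following hypotheses, which are those of [9], are in force everywhere below.

**Assumption 1.1** *(a) Each $\theta_\nu:\mathbb R^n\to\mathbb R$ is of class $C^2$ and convex in the block $x^\nu$.*

*(b) Each $g_i:\mathbb R^n\to\mathbb R$ is of class $C^2$ and convex, and $X\ne\emptyset$.*

The *Nikaido-Isoda function* and its regularization with a parameter $\gamma>0$ are

$$\Psi(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x)-\theta_\nu(y^\nu,x^{-\nu})\big],\qquad \Psi_\gamma(x,y):=\Psi(x,y)-\frac\gamma2\|x-y\|^2 .$$

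Being strongly concave, $\Psi_\gamma(x,\cdot)$ has exactly one maximizer $y_\gamma(x)$ on the closed convex set $X$. The value function

$$V_\gamma(x):=\max_{y\in X}\Psi_\gamma(x,y)=\Psi_\gamma\big(x,y_\gamma(x)\big)$$

was used by von Heusinger and Kanzow [8] to turn the search for normalized equilibria into a minimization problem. The main result of their subsequent paper [9, Theorem 3.6] states that $V_\gamma$ is an SC¹-function near a solution $x^*$ of the GNEP if LICQ holds at $y_\gamma(x^*)$, that is, if the gradients of the constraints active at this point are linearly independent. The purpose of this note is to prove that theorem directly.

There are three established routes to results of this kind. The proof in [9] describes the generalized Jacobian of a nonsmooth form of the Karush-Kuhn-Tucker (KKT) system and verifies nonsingularity by expanding determinants. It then applies an implicit function theorem derived from [14] and the composition theorem from [5]. Von Heusinger, Kanzow, and Fukushima [10] work instead with the piecewise smoothness of $y_\gamma$, see also Ralph and Dempe [16]. Here the classical implicit function theorem is applied to each candidate active set, and semismoothness comes from the theory of piecewise smooth mappings [4]. This is the simplest earlier proof we know. A third route uses the semismooth\* calculus of Gfrerer and Outrata [6]. A recent example is the implicit function theorem of Smulansky, Hoheisel, and Nghia [17, Proposition 3.6], which rests on coderivatives, metric regularity, and proto-differentiability.

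Our argument compares the slopes of two adjacent secants on a segment. Apart from elementary calculus, the proof of the main theorem uses only the classical KKT theorem.

Several ingredients have predecessors. For scalar functions, the condition in Lemma 2.2 is a two-sided form of the approximate starshapedness of Ngai and Penot [12]. Links between such conditions and semismoothness go back to that paper and to Spingarn [18], and we claim no priority for the criterion. Monotonicity arguments for difference quotients are familiar from Haraux [7] and Mignot [11]. Lemma 3.1 is standard, see Dafermos [2] and Danskin [3]. Our contribution is the combination of the secant criterion with the sign rule in Lemma 2.3 (b), which replaces the analysis of the KKT system by one inequality.

Section 2 introduces the second difference and proves its properties. Section 3 contains the main theorem. Section 4 deduces the local convergence of Newton's method, and Section 5 compares the proof with the piecewise smooth approach.

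Notation: The norm is Euclidean. We write $Du(x)$ for the Jacobian of a mapping $u$, $\nabla u(x)$ for its transpose, and $u'(x;d)$ for the one-sided directional derivative. Subscripts on $D$ and $\nabla$ indicate partial derivatives.

## 2 Preliminaries

Let $u$ be a locally Lipschitz mapping from an open subset of $\mathbb R^n$ into $\mathbb R^p$. Its *generalized Jacobian* $\partial u(x)$ is the convex hull of all limits of matrices $Du(x^k)$, where $x^k\to x$ through points of differentiability [1]. We use the same definitions of semismoothness and of the SC¹ property as [9].

**Definition 2.1** *The mapping $u$ is* semismooth *at $x$ if $u'(x;d)$ exists for every $d$ and*

$$\sup_{H\in\partial u(x+d)}\|Hd-u'(x;d)\|=o(\|d\|)\quad\text{as }d\to0 .$$

*A real-valued $C^1$-function is an* SC¹-function *on an open set if its gradient is locally Lipschitz and semismooth at every point of this set.*

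Fix a base point $x$. For small $d\in\mathbb R^n$ and $t\in(0,1)$, define the *second difference*

$$\delta u:=\frac{u(x+d)-u(x+td)}{1-t}-\frac{u(x+td)-u(x)}{t}. \tag{1}$$

In terms of ordinary difference quotients, this reads

$$(1-t)\,\delta u=q_1(d)-q_t(d),\qquad\text{where}\quad q_t(d):=\frac{u(x+td)-u(x)}{t}. \tag{2}$$

The operator $\delta$ is linear and annihilates affine mappings. If $u$ has Lipschitz constant $L$ on the segment $[x,x+d]$, then (1) gives

$$\|\delta u\|\le 2L\|d\|. \tag{3}$$

*All $o$- and $O$-estimates involving $\delta$ refer to $d\to0$ and are uniform in $t\in(0,1)$.*

The first lemma shows that improving (3) to $o(\|d\|)$ suffices for semismoothness.

**Lemma 2.2** *If $u$ is Lipschitz near $x$ and $\delta u=o(\|d\|)$, then $u$ is semismooth at $x$.*

**Proof.** Given $\varepsilon>0$, choose $\rho>0$ such that $u$ is Lipschitz on the ball of radius $\rho$ around $x$ and $\|\delta u\|\le\varepsilon\|d\|$ for all $\|d\|<\rho$ and $t\in(0,1)$. By (2),

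$$\|q_1(d)-q_t(d)\|\le\varepsilon\|d\|\qquad(\|d\|<\rho,\ 0<t<1). \tag{4}$$

Take any $d$ and any $0<\sigma<\tau$ with $\tau\|d\|<\rho$. Applying (4) to $\tau d$ with $t=\sigma/\tau$ and dividing by $\tau$, we get $\|q_\tau(d)-q_\sigma(d)\|\le\varepsilon\|d\|$. Since $\varepsilon$ is arbitrary, Cauchy's criterion shows that $u'(x;d)$ exists.

Now let $\|d\|<\rho$. Letting $t\downarrow0$ in (4) gives

$$\|q_1(d)-u'(x;d)\|\le\varepsilon\|d\|. \tag{5}$$

If $u$ is differentiable at $x+d$, then letting $t\uparrow1$ in (1) gives

$$\|Hd-q_1(d)\|\le\varepsilon\|d\| \tag{6}$$

for $H=Du(x+d)$. Since $q_1$ is continuous, (6) is preserved under limits of pairs $(d,H)$. It is also preserved under convex combinations of $H$. Hence it holds for all $\|d\|<\rho$ and all $H\in\partial u(x+d)$. Together, (5) and (6) yield $\|Hd-u'(x;d)\|\le2\varepsilon\|d\|$. □

We need two rules for computing with $\delta$: a chain rule, and a sign rule for complementary functions.

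**Lemma 2.3** *(a) If $u$ is Lipschitz near $x$ and $\varphi$ is of class $C^1$ near $u(x)$, then*

$$\delta(\varphi\circ u)=D\varphi(u(x))\,\delta u+o(\|d\|).$$

*(b) If $a,b$ are continuous real-valued functions with $a\ge0$, $b\ge0$, and $ab=0$ near $x$, then $\delta a\cdot\delta b\le0$ for all sufficiently small $d$ and all $t\in(0,1)$.*

**Proof.** (a) Let $L$ be a Lipschitz constant of $u$ near $x$, and put $r(z):=\varphi(z)-D\varphi(u(x))z$. The remainder in question is $\delta(r\circ u)$. Let $\varepsilon>0$. Since $Dr$ is continuous and vanishes at $u(x)$, the mapping $r$ has Lipschitz constant $\varepsilon$ on some ball around $u(x)$. Thus (3) gives $\|\delta(r\circ u)\|\le2\varepsilon L\|d\|$ for small $d$.

(b) If one of the two functions is positive at $x$, then the other vanishes near $x$, and the product is zero. Otherwise $a(x)=b(x)=0$, and (2) together with $ab=0$ gives

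$$\begin{aligned}(1-t)^2\,\delta a\cdot\delta b&=\Big(a(x+d)-\frac{a(x+td)}t\Big)\Big(b(x+d)-\frac{b(x+td)}t\Big)\\&=-\frac{a(x+d)\,b(x+td)+a(x+td)\,b(x+d)}{t}\ \le\ 0.\qquad\square\end{aligned}$$

## 3 The SC¹ Property

Fix $\gamma>0$, abbreviate $y(x):=y_\gamma(x)$, and set $F(x,y):=-\nabla_y\Psi_\gamma(x,y)$. By Assumption 1.1 (a), $F$ is of class $C^1$ and $-\Psi(x,\cdot)$ is convex. Therefore

$$w^TD_yF(x,y)\,w\ge\gamma\|w\|^2\qquad\text{for all }x,y,w\in\mathbb R^n. \tag{7}$$

We begin with the standard first-order facts, which need no constraint qualification.

**Lemma 3.1** *The mapping $y_\gamma$ is locally Lipschitz, and $V_\gamma$ is differentiable with the locally Lipschitz gradient*

$$\nabla V_\gamma(x)=\nabla_x\Psi_\gamma\big(x,y_\gamma(x)\big). \tag{8}$$

**Proof.** Let $x,z\in\mathbb R^n$ and $w:=y(z)-y(x)$. Optimality over the convex set $X$ gives $F(z,y(z))^Tw\le0\le F(x,y(x))^Tw$. With (7), we obtain

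$$\gamma\|w\|^2\le\big[F(z,y(z))-F(z,y(x))\big]^Tw\le\big[F(x,y(x))-F(z,y(x))\big]^Tw,$$

and hence

$$\gamma\|y(z)-y(x)\|\le\|F(z,y(x))-F(x,y(x))\|.$$

Letting $z\to x$ shows that $y$ is continuous, and thus locally bounded. Since $F$ is Lipschitz on bounded sets, the same inequality then shows that $y$ is locally Lipschitz.

By the definition of $V_\gamma$,

$$\Psi_\gamma(z,y(x))-\Psi_\gamma(x,y(x))\le V_\gamma(z)-V_\gamma(x)\le\Psi_\gamma(z,y(z))-\Psi_\gamma(x,y(z)).$$

By the mean value theorem and the continuity of $y$, both bounds equal $\nabla_x\Psi_\gamma(x,y(x))^T(z-x)+o(\|z-x\|)$ as $z\to x$. This proves (8). Its right-hand side is locally Lipschitz because $\nabla_x\Psi_\gamma$ is of class $C^1$. □

We use the KKT theorem in the following form [13, Theorem 12.1]. If $\bar y$ minimizes a $C^1$-function $f$ over $X$ and LICQ holds at $\bar y$, then there are $\lambda_i\ge0$ with $\nabla f(\bar y)+\sum_i\lambda_i\nabla g_i(\bar y)=0$ and $\lambda_ig_i(\bar y)=0$ for all $i$.

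We can now prove the main theorem. When $x^*$ solves the GNEP, it is [9, Theorem 3.6]. Its validity at arbitrary points was also noted in [9].

**Theorem 3.2** *Let Assumption 1.1 hold, let $\gamma>0$ and $x^*\in\mathbb R^n$, and suppose that LICQ holds at $y_\gamma(x^*)$. Then $x^*$ has an open neighbourhood $U$ on which $y_\gamma$ is semismooth and $V_\gamma$ is an SC¹-function.*

**Proof.** Let $I:=\{i\mid g_i(y(x^*))=0\}$ and $g_I:=(g_i)_{i\in I}$, and put

$$s(x):=-g_I(y(x)),\qquad A(x):=\nabla g_I(y(x)).$$

(If $I=\emptyset$, all terms involving $s$, $A$, or $\lambda$ below are absent.) By continuity, $x^*$ has an open neighbourhood $U$ on which $A(x)$ has full column rank and $g_i(y(x))<0$ for $i\notin I$. For $x\in U$, the KKT theorem therefore provides $\lambda(x)\in\mathbb R^{I}$ with

$$F(x,y(x))+\nabla g_I(y(x))\lambda(x)=0, \tag{9}$$

$$s_i(x)\ge0,\quad\lambda_i(x)\ge0,\quad s_i(x)\lambda_i(x)=0\qquad(i\in I). \tag{10}$$

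Equation (9) gives $\lambda(x)=-\big(A(x)^TA(x)\big)^{-1}A(x)^TF(x,y(x))$. This is a $C^1$-function of $(x,y(x))$, so $\lambda$ is locally Lipschitz on $U$.

Fix any base point $x\in U$, and write

$$A:=A(x),\qquad M:=D_yF(x,y(x))+\sum_{i\in I}\lambda_i(x)\nabla^2g_i(y(x)).$$

By (7) and the convexity of the $g_i$, we have $w^TMw\ge\gamma\|w\|^2$ for all $w$. Apply $\delta$ to the identity (9) and to the definition of $s$, using Lemma 2.3 (a) with the inner mapping $z\mapsto(z,y(z),\lambda(z))$. Since $\delta$ annihilates the first component of this mapping, we get

$$M\,\delta y+A\,\delta\lambda=o(\|d\|),\qquad\delta s+A^T\delta y=o(\|d\|). \tag{11}$$

Multiply the first equation by $\delta y^T$ and the second by $\delta\lambda^T$, and subtract. Both factors are $O(\|d\|)$ by (3). Moreover, $\delta\lambda^T\delta s\le0$ for small $d$ by (10) and Lemma 2.3 (b). Hence

$$\gamma\|\delta y\|^2\ \le\ \delta y^TM\,\delta y-\delta\lambda^T\delta s\ =\ o(\|d\|^2). \tag{12}$$

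Thus $\delta y=o(\|d\|)$. Applying Lemma 2.3 (a) to (8), we also obtain

$$\delta(\nabla V_\gamma)=o(\|d\|). \tag{13}$$

By Lemma 2.2, both $y_\gamma$ and $\nabla V_\gamma$ are semismooth at $x$. □

## 4 Newton-type Methods

A point $x^*\in X$ is a *normalized Nash equilibrium* if $\sup_{y\in X}\Psi(x^*,y)=0$. To compute such a point, the method in [9] fixes $0<\alpha<\beta$, sets $V_{\alpha\beta}:=V_\alpha-V_\beta$ and $G:=\nabla V_{\alpha\beta}$, and iterates

$$x^{k+1}:=x^k-H_k^{-1}G(x^k),\qquad H_k\in\partial G(x^k). \tag{14}$$

Its convergence result [9, Theorem 4.4] now follows by the usual argument of Qi and Sun [15]. We list LICQ explicitly. In [9] it is not repeated in the statement, but enters the proof through Theorem 3.6.

**Theorem 4.1** *Let Assumption 1.1 hold, and let $x^*$ be a normalized Nash equilibrium at which LICQ holds. Then $V_{\alpha\beta}$ is an SC¹-function near $x^*$. If, moreover, every matrix in $\partial G(x^*)$ is nonsingular, then the iteration* (14) *is well defined and converges superlinearly to $x^*$ from every starting point sufficiently close to $x^*$.*

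**Proof.** For $\gamma>0$ and $y\in X$, we have $\Psi_\gamma(x^*,y)\le0=\Psi_\gamma(x^*,x^*)$, so $y_\gamma(x^*)=x^*$. Hence (13) holds for $\gamma=\alpha$ and $\gamma=\beta$ at all base points near $x^*$. By linearity, $\delta G=o(\|d\|)$ at these points, and Lemma 2.2 gives the first assertion.

By (8), $\nabla V_\gamma(x^*)=\nabla_x\Psi(x^*,x^*)$ does not depend on $\gamma$, so $G(x^*)=0$. The mapping $\partial G$ is upper semicontinuous with nonempty compact values [1, Proposition 2.6.2]. Thus there is a constant $c$ such that, for $x$ near $x^*$, all $H\in\partial G(x)$ are invertible with $\|H^{-1}\|\le c$. Let $\varepsilon>0$ and $d:=x^k-x^*$. If $d$ is small enough, then (6), with $u=G$ and base point $x^*$, gives

$$\|x^{k+1}-x^*\|=\big\|H_k^{-1}\big(H_kd-G(x^*+d)\big)\big\|\le c\,\varepsilon\,\|x^k-x^*\|. \tag{15}$$

The choice $\varepsilon=1/(2c)$ proves local convergence. Since $\varepsilon$ is arbitrary, the rate is superlinear. □

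**Remark 4.2** If, in addition, all Hessians $\nabla^2\theta_\nu$ and $\nabla^2g_i$ are locally Lipschitz, the same computation proves the quadratic rate indicated in [9, Remark 4.5 (c)].

Indeed, when $D\varphi$ is Lipschitz, the mapping $r$ in the proof of Lemma 2.3 (a) has Lipschitz constant $O(\|d\|)$ on the ball of radius $L\|d\|$ around $u(x)$. The remainders in that lemma and in (11) are then $O(\|d\|^2)$. Since $A$ has full column rank, (11) gives $\delta\lambda=O(\|\delta y\|+\|d\|^2)$, and (12) becomes

$$\gamma\|\delta y\|^2\le C\|d\|^2\big(\|\delta y\|+\|d\|^2\big)$$

with a constant $C$. Hence $\delta y=O(\|d\|^2)$, and consequently $\delta G=O(\|d\|^2)$. In (6) we may therefore take $\varepsilon$ proportional to $\rho$. With $\rho=2\|x^k-x^*\|$, inequality (15) gives $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.

## 5 Final Remarks and Discussion

The proof of Theorem 3.2 starts from the same facts as the piecewise smooth proof: the continuity of $y_\gamma$, the gradient formula (8), and the KKT conditions. From there, the piecewise smooth proof sets up one system of equations for each candidate active set, shows that its saddle point matrix is nonsingular, and solves it by the implicit function theorem. It then identifies the KKT point as a continuous selection of the resulting branches, and invokes the theorems that such selections are locally Lipschitz, directionally differentiable, and semismooth.

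In the present proof, Lipschitz continuity comes from the inequality that gives continuity, and the remaining steps are replaced by Lemmas 2.2 and 2.3 and the estimate (12). Constraints violating strict complementarity, which are responsible for the branches in [10] and for the determinant expansion in [9], are handled by the two-line computation in Lemma 2.3 (b).

The piecewise smooth approach does give information beyond the theorem considered here, since it exhibits the smooth pieces of $y_\gamma$ and works under the weaker constant rank constraint qualification. We have not reproved these facts. In the proof of Theorem 3.2, LICQ serves only to provide multipliers that depend on $x$ in a locally Lipschitz way.
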